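# How Cautious Is the Ordinary BFGS Method on Convex Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cautious BFGS method of Li and Fukushima skips its update unless $y_k^Ts_k/\|s_k\|^2\ge\epsilon\|g_k\|^\alpha$. We ask for which $\alpha$ the ordinary BFGS method passes this test at every iteration on all convex functions with a Lipschitz gradient and a bounded level set. Here $\epsilon$ may depend on the constants of the problem and the method, but not on the dimension. We prove that $\alpha\ge5$ suffices for strong Wolfe steps and that $\alpha\ge11$ suffices for Wolfe steps. Examples of growing dimension show that both exponents are optimal when the sufficient decrease parameter is at most $1/2$. For the same class of functions, we bound the condition number of every BFGS matrix by a polynomial in the reciprocal of the optimality gap.

**Key words:** BFGS method, cautious update, convex optimization, condition number

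## 1 Introduction

The BFGS method with a Wolfe line search is globally convergent for smooth convex functions with bounded level sets [12, 2], but it can fail without convexity [3, 10, 4]. Li and Fukushima [8] obtained convergence for nonconvex functions by updating the matrix only when
$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge\epsilon\|g_k\|^\alpha, \tag{1.1}$$
where $s_k$ is the step, $g_k$ is the gradient and $y_k=g_{k+1}-g_k$. Their theorem allows all $\epsilon,\alpha>0$. The test has since been widely adopted; see [9].

On the basis of their experiments, Li and Fukushima suggested that the ordinary method is in practice cautious by itself. They proved that (1.1) eventually holds when the iterates converge to a minimizer with a positive definite Hessian. At a singular minimizer the test can do harm, even if the problem is convex. For Powell's singular function, [8, Table 5] reports 32 iterations when no update is skipped, against 1056 iterations, 1043 of them without an update, for $\alpha=1$ and $\epsilon=0.1$. This raises a question. *Is there an exponent for which the safeguard leaves BFGS unchanged on all smooth convex problems, once $\epsilon$ is small enough? If so, which is the least?*

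An answer requires an estimate for each individual iteration. The trace and determinant arguments of Powell [12] and Byrd and Nocedal [1] control geometric means, or a fixed fraction of the iterations. For a single iteration they give bounds that deteriorate exponentially. The nonasymptotic analyses [7, 14] assume strong convexity. The closest work is that of Ding, Jin, Yang and Zhou [5], who prove an $O(1/k)$ rate for smooth convex functions with bounded level sets, again through geometric means. We know of no earlier polynomial bound for this class on the condition numbers of the BFGS matrices, or on the angle of every search direction.

We prove such bounds and use them to answer the question. If $\epsilon$ is to be independent of the dimension, the least exponent is **5 for strong Wolfe steps** and **11 for Wolfe steps**. The precise hypotheses are in Theorems 3.2 and 4.1. The main tool is an identity which shows that the part of the inverse matrix tangent to the level set grows only additively. With exact line searches, BFGS and DFP produce the same iterates [6], and an additive recurrence for the DFP inverse matrix was used by Powell [11]. Our identity plays that role for arbitrary stepsizes.

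Section 2 describes the methods and proves the identity. Section 3 derives the bounds. Section 4 constructs the examples showing that the exponents cannot be lowered.

Notation: $g(x)$ is the gradient of $f$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1,e_2,\dots$ for the coordinate vectors.

## 2 Algorithm

Given $x_0\in\mathbb R^n$ and a symmetric positive definite matrix $B_0$, the BFGS method computes
$$p_k=-B_k^{-1}g_k,\qquad s_k=\lambda_kp_k,\qquad x_{k+1}=x_k+s_k, \tag{2.1}$$
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.2}$$
It stops if $g_k=0$, and our statements concern indices with $g_k\ne0$. For fixed $0<\sigma_1<\sigma_2<1$, the stepsize $\lambda_k>0$ gives a *Wolfe step* if
$$f(x_{k+1})\le f(x_k)+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k. \tag{2.3}$$
It gives a *strong Wolfe step* if in addition $|g_{k+1}^Ts_k|\le\sigma_2|g_k^Ts_k|$. A step is *exact* if $g_{k+1}^Ts_k=0$. The cautious method applies (2.2) when (1.1) holds and otherwise keeps $B_{k+1}=B_k$.

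Let $\theta_k$ be the angle between $p_k$ and $-g_k$. Put
$$H_k=B_k^{-1},\qquad \gamma_k=g_k^TH_kg_k,\qquad d_k=H_kg_k/\gamma_k,\qquad P_k=H_k-\gamma_kd_kd_k^T,$$
$$a_k=-g_k^Ts_k,\qquad b_k=y_k^Ts_k,\qquad m_k=b_k/\|s_k\|^2 .$$
Then $g_k^Td_k=1$, $s_k=-a_kd_k$, $P_kg_k=0$ and $0\preceq P_k\preceq H_k$. Formula (2.2) becomes
$$B_{k+1}=B_k-g_kg_k^T/\gamma_k+y_ky_k^T/b_k. \tag{2.4}$$
The second inequality in (2.3) says that $g_{k+1}^Td_k\le\sigma_2$, or equivalently $b_k\ge(1-\sigma_2)a_k$. A strong Wolfe step also has $b_k\le2a_k$.

By a *formal run* we mean a sequence $(x_k,g_k,B_k)$ satisfying (2.1) and (2.2), with a positive definite initial matrix, $g_k\neq0$ and $a_k,b_k>0$. The vectors $g_k$ need not come from a function.

**Lemma 2.1** *Every formal run satisfies*
$$P_{k+1}=P_k+b_kd_kd_k^T-\gamma_{k+1}(d_{k+1}-d_k)(d_{k+1}-d_k)^T. \tag{2.5}$$

**Proof** Let $V=I-s_ky_k^T/b_k$. Since $Vd_k=0$, the inverse form of (2.2) gives
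$$H_{k+1}=VH_kV^T+s_ks_k^T/b_k=VP_kV^T+s_ks_k^T/b_k. \tag{2.6}$$
Let $X=I-d_kg_{k+1}^T$. From $g_{k+1}^Ts_k=b_k-a_k$ we get $Xs_k=-b_kd_k$. Hence $XV=I-d_kg_k^T$ and $XVP_k=P_k$. Thus (2.6) yields
$$XH_{k+1}X^T=P_k+b_kd_kd_k^T.$$
On the other hand, $XP_{k+1}=P_{k+1}$ and $Xd_{k+1}=d_{k+1}-d_k$. So the left side equals $P_{k+1}+\gamma_{k+1}(d_{k+1}-d_k)(d_{k+1}-d_k)^T$. $\square$

## 3 Bounds at Every Iteration

In this section the BFGS method takes Wolfe steps, and the following assumption holds.

**Assumption A:** The function $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable. The set $\Omega=\{x\mid f(x)\le f(x_0)\}$ has diameter at most $R$. The gradient is $L$-Lipschitz on the set of points within distance $R$ of $\Omega$. Finally, $\omega^{-1}LI\preceq B_0\preceq\omega LI$ for some $\omega\ge1$.

The letters $c,C$ denote positive constants that depend only on $\omega,\sigma_1,\sigma_2$. Replacing $f$ by $f(R\,\cdot)/(LR^2)$ and $B_0$ by $B_0/L$ divides $g_k$ by $LR$, and divides $B_k$ and $m_k$ by $L$. We therefore take $L=R=1$ until Theorem 3.2. Put $h_k=f(x_k)-\min f$.

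For $x,x'\in\Omega$ we have the standard inequality
$$f(x')\ge f(x)+g(x)^T(x'-x)+\tfrac12\|g(x')-g(x)\|^2.$$
It follows by comparing, at the point $x'-g(x')+g(x)$, the linear lower bound for $f$ based at $x$ with the quadratic upper bound based at $x'$. Since $f(x_{k+1})\le f(x_k)$ and $\Omega$ contains a minimizer, we obtain
$$\|y_k\|^2\le b_k,\qquad \|y_k\|^2\le2a_k,\qquad \tfrac12\|g_k\|^2\le h_k\le\|g_k\|\le1. \tag{3.1}$$

The first lemma is the classical trace and determinant argument. Its last assertion is the rate obtained in [5]. We give a proof to make clear that the constants do not involve $n$.

**Lemma 3.1** *For all $k$,*
$$\|B_k\|\le\omega+k,\qquad \sum_{i\le k}\frac{\|g_i\|^2}{\gamma_i}\le(\omega+1)(k+1),\qquad k+1\le\frac C{h_k}. \tag{3.2}$$

**Proof** Summing (2.4) gives
$$B_k+\sum_{i<k}g_ig_i^T/\gamma_i=B_0+Y_k,\qquad Y_k=\sum_{i<k}y_iy_i^T/b_i.$$
The rank of $Y_k$ is at most $k$, and by (3.1) so is its trace. This proves the first assertion. The second follows by replacing $k$ with $k+1$ and taking the trace on the span of $g_0,\dots,g_k$.

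Next, $\det B_{i+1}/\det B_i=b_i\gamma_i/a_i^2\ge(1-\sigma_2)\gamma_i/a_i$. The arithmetic-geometric mean inequality gives, for $k\ge1$,
$$\prod_{i<k}\frac{(1-\sigma_2)\gamma_i}{a_i}\le\det\big(I+H_0^{1/2}Y_kH_0^{1/2}\big)\le(1+\omega)^k,\qquad \prod_{i<k}\frac{\|g_i\|^2}{\gamma_i}\le(1+\omega)^k.$$
So the numbers $a_i/\|g_i\|^2$, $i<k$, have geometric mean at least $(1-\sigma_2)/(1+\omega)^2$. Moreover,
$$\frac1{h_{i+1}}-\frac1{h_i}\ge\frac{\sigma_1a_i}{h_i^2}\ge\frac{\sigma_1a_i}{\|g_i\|^2}.$$
Summation gives $1/h_k\ge1+ck$. $\square$

The main estimate combines Lemma 2.1 with the boundedness of the iterates.

**Lemma 3.2** *Let $\Gamma=(\omega+1)(k+1)/h_k^2$. Then $\|P_k\|\le5\Gamma^3$. If all steps are strong Wolfe steps, then $\|P_k\|\le2\Gamma$.*

**Proof** By (3.1) and (3.2), $\sum_{i\le k}1/\gamma_i\le\Gamma$ and $\omega\le\Gamma$. Let $\rho$ be the maximum of $1$ and the ratios $b_i/a_i$, $i<k$. Fix a unit vector $v$ and put
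$$\delta_{-1}=0,\qquad\delta_i=v^Td_i,\qquad T=\sum_{i=0}^k|\delta_i-\delta_{i-1}|.$$
Summing (2.5) and using $H_0=P_0+\gamma_0d_0d_0^T$, we find
$$v^TP_kv+\sum_{i=0}^k\gamma_i(\delta_i-\delta_{i-1})^2=v^TH_0v+\sum_{i<k}b_i\delta_i^2.$$
The sum on the left is at least $T^2/\Gamma$ by the Cauchy–Schwarz inequality. For the sum on the right, summation by parts gives
$$\sum_{i<k}a_i\delta_i^2=\sum_{i<k}\delta_i\,v^T(x_i-x_{i+1})=\sum_{i<k}(\delta_i-\delta_{i-1})\,v^T(x_i-x_k)\le T.$$
Consequently
$$v^TP_kv+T^2/\Gamma\le\omega+\rho T.$$
This implies $v^TP_kv\le\omega+\rho^2\Gamma/4$ and $T\le\rho\Gamma+\sqrt{\omega\Gamma}\le2\rho\Gamma$. Since $|\delta_i|\le T$ and $v$ is arbitrary,
$$\|P_k\|\le\omega+\rho^2\Gamma/4,\qquad \|d_i\|\le2\rho\Gamma\quad(i\le k). \tag{3.3}$$

For strong Wolfe steps, $\rho\le2$ and the assertion follows. For general Wolfe steps, (3.1) and $\|s_i\|\le1$ give
$$b_i^2\le\|y_i\|^2\|s_i\|^2\le2a_i\|s_i\|=2a_i^2\|d_i\|.$$
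Hence $\rho^2\le4\rho\Gamma$ by (3.3). Substituting $\rho\le4\Gamma$ in (3.3) completes the proof. $\square$

**Lemma 3.3** *For all $k$,*
$$\tan^2\theta_k\le\|P_k\|\,\|B_k\|,\qquad m_k\ge(1-\sigma_2)\|g_k\|\cos\theta_k,\qquad \|H_{k+1}\|\le\frac{4\|P_k\|+1}{m_k}.$$

**Proof** We omit the index $k$. We have $PBg=g-\|g\|^2d$. Since $g^Td=1$, this vector has norm $\|g\|\tan\theta$. Because $P\preceq B^{-1}$,
$$\|PBg\|^2\le\|P\|\,g^TBPBg\le\|P\|\,g^TBg,$$
which proves the first inequality. The second follows from $b\ge(1-\sigma_2)\|g\|\|s\|\cos\theta$ and $\|s\|\le1$. Finally, (3.1) and $m\le1$ show that the matrix $V$ in (2.6) has norm at most $1+\|s\|\|y\|/b\le2m^{-1/2}$. This gives the third. $\square$

**Theorem 3.1** *Let Assumption A hold with $L=R=1$. With strong Wolfe steps, every iteration of the BFGS method satisfies*
$$\cos\theta_k\ge ch_k^2,\qquad m_k\ge c\|g_k\|^5,\qquad \|B_{k+1}\|\,\|B_{k+1}^{-1}\|\le Ch_k^{-7}. \tag{3.4}$$
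*With Wolfe steps, every iteration satisfies*
$$\cos\theta_k\ge ch_k^5,\qquad m_k\ge c\|g_k\|^{11},\qquad \|B_{k+1}\|\,\|B_{k+1}^{-1}\|\le Ch_k^{-16}. \tag{3.5}$$

**Proof** In the two cases, Lemmas 3.1–3.3 give respectively
$$\cos\theta_k\ge\frac{ch_k}{k+1}\qquad\text{and}\qquad\cos\theta_k\ge\frac{ch_k^3}{(k+1)^2}. \tag{3.6}$$
The angle bounds follow from $k+1\le C/h_k$. The bounds on $m_k$ then follow from Lemma 3.3 and $h_k\ge\|g_k\|^2/2$.

Using $\|g_k\|\ge h_k$ instead, we get $m_k\ge ch_k^3$ and $m_k\ge ch_k^6$, respectively. Lemma 3.2 gives $\|P_k\|\le Ch_k^{-3}$ and $\|P_k\|\le Ch_k^{-9}$. In both cases $\|B_{k+1}\|\le C/h_k$. The last inequality of Lemma 3.3 now bounds the condition numbers. $\square$

**Theorem 3.2** *Let Assumption A hold. Suppose that the cautious method takes strong Wolfe steps and $\alpha\ge5$, or that it takes Wolfe steps and $\alpha\ge11$. There is $c=c(\omega,\sigma_1,\sigma_2)>0$ such that, for*
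$$0<\epsilon\le cL(LR)^{-\alpha},$$
*no update is ever skipped. The cautious method is then identical to the ordinary BFGS method.*

**Proof** Suppose no update has been skipped before iteration $k$. Then $x_0,\dots,x_{k+1}$ are ordinary BFGS iterates. Undoing the normalization in Theorem 3.1 and using $\|g_k\|\le LR$, we get $m_k\ge cL(\|g_k\|/(LR))^\alpha$. So (1.1) holds at iteration $k$. $\square$

**Remark.** For strong Wolfe steps and $L=R=1$, (3.6) also gives $m_k\ge c\|g_k\|^3/(k+1)$. Thus the exponent $3$, used for small gradients in the experiments of [8], causes no skip while $k+1\le c/\epsilon$. Along an R-linearly convergent run with such steps, every $\alpha>3$ passes the test for small enough $\epsilon$.

**Remark.** Low dimension can help. Let $n=2$, $L=R=1$ and $B_0=I$, and let the steps be exact. Then $g_{k+1}\perp s_k$ and $p_{k+1}\perp y_k$, so $\cos\theta_{k+1}=b_k/(\|s_k\|\|y_k\|)\ge\sqrt{m_k}$. Hence $m_{k+1}\ge\|g_{k+1}\|\sqrt{m_k}$. Also $\|y_k\|\le\sqrt{m_k}$. The numbers $r_k=\|g_k\|/\sqrt{m_k}$ therefore satisfy $r_0\le1$ and $r_{k+1}^2\le r_k+1$. It follows that $m_k\ge\|g_k\|^2/4$.

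## 4 Sharpness of the Exponents

**Theorem 4.1** *Let $0<\sigma_1\le1/2$ and $\sigma_1<\sigma_2<1$. Let $\alpha_*\in\{5,11\}$ and $0<\alpha<\alpha_*$. There is a constant $L$ with the following property. For every $\epsilon>0$ there exist a dimension $n$, a convex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, and a BFGS run with $B_0=I$ and Wolfe steps, such that $\Omega$ has diameter at most $1$ and (1.1) fails at some iteration. For $\alpha_*=5$, all steps up to and including that iteration are exact strong Wolfe steps.*

By Lemma 3.3 and (3.1), it follows that the exponents of $h_k$ in the two angle bounds of Theorem 3.1 are optimal too.

We construct a finite formal run and then fit a function to it. A long first stage gives $B_k$ large eigenvalues. A second stage, with a bounded number of steps, gives it small eigenvalues. One last step uses both.

### 4.1 Interpolation and embedding

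We use the following result of Taylor, Hendrickx and Glineur.

**Lemma 4.1** ([15]) *Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient if and only if, for all $i,j$,*
$$f_j\ge f_i+g_i^T(x_j-x_i)+\|g_i-g_j\|^2/(2L).$$

For a formal run, put $A_{ij}=\sum_{i\le k<j}a_k$. We call indices $i<j$ *compatible*, with constant $M$, if
$$g_i^T(x_i-x_j)\ge\tfrac23A_{ij},\qquad g_j^T(x_i-x_j)\le\tfrac13A_{ij},\qquad\|g_i-g_j\|^2\le MA_{ij}. \tag{4.1}$$
If all indices are pairwise compatible, Lemma 4.1 applies with $L=3M$ to the values
$$f_0=0,\qquad f_{k+1}=f_k-a_k/2. \tag{4.2}$$

A family of pairs of vectors $(z_l,u_l)$ is *spare* at time $k$ if
$$B_kz_l=u_l,\qquad g_k^Tz_l=0,\qquad u_l^Tz_l=1,\qquad u_l^Tz_{l'}=0\quad(l\ne l').$$
These conditions imply $u_l^Td_k=0$. The $z_l$ are conjugate directions of the kind used in Powell's factored form of the update [13]. Recombining the pairs by an orthogonal matrix gives another spare family.

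Our run has $x_0=0$ and $B_0=I$. A coordinate vector $e$ is *fresh* if it is orthogonal to all vectors constructed so far. The fresh pair $(e,e)$ can always be added to the spare family. We take $n$ large enough to supply all the fresh pairs needed.

The next lemma inserts a small run, called a *model*, into the large one. Bars mark the quantities of the model.

**Lemma 4.2** *Choose $\ell$ pairs from a spare family at time $k$, and let them form the columns of matrices $Z$ and $U$. Consider a formal run in $\mathbb R^\ell$ with indices $1,\dots,r$ and $\bar B_1=I$. For $a,t>0$, continue the large run by*
$$a_k=a,\qquad g_{k+i}=tU\bar g_i\quad(1\le i\le r),\qquad a_{k+i}=t^2\bar a_i\quad(1\le i<r).$$
*The result is a formal run in which step $k$ is exact. With $E=Z+t\,d_k\bar g_1^T$,*
$$U^TE=I,\qquad d_{k+i}=E\bar d_i/t,\qquad s_{k+i}=tE\bar s_i. \tag{4.3}$$
*The unused pairs stay spare throughout. If $(\bar z,\bar u)$ is spare for the model at time $r$, then $(E\bar z,U\bar u)$ can be added to them at time $k+r$.*

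**Proof** Since $U^Td_k=0$, step $k$ is exact and $U^TE=I$. The matrix $B_k-g_kg_k^T/\gamma_k$ annihilates $d_k$ and maps $Z$ to $U$. Also $y_k^TE=t\bar g_1^T-t\bar g_1^T=0$. Hence $B_{k+1}E=U$.

Suppose that $B_{k+i}E=U\bar B_i$. Then $H_{k+i}g_{k+i}=tE\bar H_i\bar g_i$ and $\gamma_{k+i}=t^2\bar\gamma_i$. This gives (4.3) and, for $i<r$, also $b_{k+i}=t^2\bar b_i$. By (2.4),
$$B_{k+i+1}-B_{k+i}=U(\bar B_{i+1}-\bar B_i)U^T,$$
so $B_{k+i+1}E=U\bar B_{i+1}$.

For an unused pair $(z,u)$, the vector $z$ is orthogonal to $g_k,\dots,g_{k+r}$. Hence $B_{k+i}z=u$. The last assertion follows from $B_{k+r}E=U\bar B_r$, $U^TE=I$, $U^Tz=0$ and $u^TE=0$. $\square$

We call step $k$ the *entering step* and $t$ the *scale*. By (4.3), the embedding multiplies all inner products between gradients and steps of the model by $t^2$.

We now fix the parameters. Choose an integer $K$ so large that
$$\eta=\frac{\log4}{\log K}<\frac{\alpha_*-\alpha}{64}.$$
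In particular, $\eta<1/5$. An integer $Q$, depending only on $\eta$, will be chosen in Section 4.4. For an integer $J\to\infty$, put
$$N=3K^J,\qquad S=N^\eta\ge4^J.$$
From now on, the constants in $O(\cdot)$ and the compatibility constants may depend on $K$ and $Q$, but never on $J$.

### 4.2 Large eigenvalues

**Lemma 4.3** *There is a formal run with $x_0=0$, $B_0=I$, $\|g_0\|=1$ and $k_0=O(N)$ exact steps whose indices are pairwise compatible. For $i\le k\le k_0$ it satisfies*
$$\|g_k\|\le2,\qquad\|d_k\|=O(S),\qquad\|x_k\|=O(NS),\qquad g_i^Td_k\ge1. \tag{4.4}$$
*At time $k_0$ it has a spare family of $Q$ pairs $(\hat z,\hat u)$, called blocks, such that for $i\le k_0$*
$$\|\hat z\|=O(S/\sqrt N),\quad\|\hat u\|\le2\sqrt N,\quad g_i^T\hat z\ge0,\quad\hat u^Tx_i=O(\sqrt N),\quad\hat u^Tx_{k_0}=0. \tag{4.5}$$

**Proof** Put $q=3K$ and $\mu=32/q$. Use the model in $\mathbb R^3$ given by $\bar g_i=e_i$ for $i=1,2,3$ and $\bar a_1=\bar a_2=\mu$. This is a short conjugate gradient run, like the one in [5, Proposition 4.1]. Its steps are exact, $\bar d_i=e_1+\dots+e_i$, and
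$$\bar B_3=e_3e_3^T+\mu^{-1}\big[(e_2-e_1)(e_2-e_1)^T+(e_3-e_2)(e_3-e_2)^T\big].$$
So $\big(\sqrt{\mu/2}\,e_2,\ (2e_2-e_1-e_3)/\sqrt{2\mu}\big)$ is spare at time 3.

Embed this model at a time $k$, with $a=\mu$ and $t=1$, using three pairs $(z_l,u_l)$. Then
$$g_{k+l}=u_l,\qquad d_{k+l}=d_{k+l-1}+z_l\qquad(l=1,2,3). \tag{4.6}$$
Recombine the new spare pair with $q-1$ fresh pairs by an orthogonal matrix whose first column has all entries $q^{-1/2}$. This produces $q$ spare pairs
$$\Big(\frac4qz_2+\xi_\nu,\ \ \frac18(2u_2-u_1-u_3)+\xi_\nu\Big),\qquad\nu=1,\dots,q. \tag{4.7}$$
The $\xi_\nu$ lie in the new coordinates, $\|\xi_\nu\|\le1$, and $\sum_\nu\xi_\nu=0$.

Begin with $g_0=e_1$ and an ordered list $\mathcal L_0$ of $3Q$ fresh pairs. Given $\mathcal L_j$, cut it into three consecutive parts of equal length. Apply the operation above to the first members of the three parts, then to the second members, and so on. Write the resulting pairs (4.7) in order to form $\mathcal L_{j+1}$. Then $\mathcal L_j$ has $3QK^j$ members. Let $k_0=O(N)$ be the time at which $\mathcal L_J$ is complete.

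We claim that at each time $k$ between two operations, every unused list member $(z,u)$ satisfies
$$\|u\|\le2,\qquad u^Tx_k=0,\qquad g_i^Tz\ge0,\qquad|u^Tx_i|\le\mu/8\qquad(i\le k). \tag{4.8}$$
This holds initially. It persists while the pair is unused, because new gradients are orthogonal to $z$ and new steps are orthogonal to $u$. For a pair (4.7), the norm bound and the sign condition are inherited directly. The values of $u_l^Tx$ at $x_{k+1},x_{k+2},x_{k+3}$ are
$$(0,-\mu,-2\mu),\qquad(0,0,-\mu),\qquad(0,0,0)\qquad\text{for }l=1,2,3.$$
So the new vector $u$ gives the values $(0,\mu/8,0)$ there. At earlier points its values have modulus at most $\mu/16$. This proves the claim.

By (4.6) and (4.8), $g_i^Td_k$ is nondecreasing in $k\ge i$, and so it is at least 1. Also $|g_j^T(x_i-x_j)|\le\mu/8$ for $i<j$, and $\|g_j\|\le2$. Thus (4.1) holds with $M=16/\mu$.

Let $\Sigma_j$ be the largest norm of a sum of consecutive vectors $z$ in $\mathcal L_j$. Consider such a sum in $\mathcal L_{j+1}$. Its $\xi$-terms cancel, apart from at most $2q$ of them. The rest is four times a convex combination of sums of consecutive vectors in $\mathcal L_j$, where the empty sum is allowed. Hence $\Sigma_{j+1}\le4\Sigma_j+2q$, and $\Sigma_j=O(4^j)$. By (4.6),
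$$\|d_k\|\le1+3\sum_{j<J}\Sigma_j=O(S),$$
and so $\|x_k\|=O(NS)$.

Finally, cut $\mathcal L_J$ into $Q$ intervals of length $N$. For each interval, take $(\hat z,\hat u)=N^{-1/2}\sum(z,u)$. Then (4.5) follows from (4.8) and $\Sigma_J=O(S)$. $\square$

### 4.3 Small eigenvalues

We continue the run by at most $Q$ *rounds*. A round is an application of Lemma 4.2 with $a=N$ that uses one block $(\hat z,\hat u)$. If it starts at time $k$, then its indices are $k+1,\dots,k+r$. Its *inner steps* are those between these indices, and its *entering direction* is $D=d_k$. A round is *regular* if it has the following three properties.

- **(R1)** Its indices are pairwise compatible.
- **(R2)** Its inner steps have $a_i=o(N)$ and $\|s_i\|=o(N)$.
- **(R3)** Its gradients are $N^{-1/2}\hat u+O(N^{-1/2})$, and $d_{k+r}=D+\sqrt N\hat z$.

If all previous rounds are regular, then
$$D=d_{k_0}+\sqrt N\sum_{\text{blocks already used}}\hat z,\qquad\|D\|=O(S). \tag{4.9}$$
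We assume this in the next two lemmas. Say that a spare pair $(z,u)$ has *size* $\zeta$ if $\|z\|=O(\zeta)$ and $\|u\|=O(1/\zeta)$. A fresh pair has size 1. Put $\zeta_0=N^{3/2}/S$.

**Lemma 4.4** *A regular round with exact steps can turn a pair of size $\zeta\in[1,\zeta_0]$ into a pair of size $\sqrt{\zeta\zeta_0}$.*

**Proof** Use the model in $\mathbb R^2$ given by
$$\bar g_1=e_1+e_2,\qquad\bar g_2=e_1-e_2,\qquad\bar a_1=\tau. \tag{4.10}$$
Its step is exact, $\bar d_1=\bar g_1/2$, and $\bar B_2=\bar g_2\bar g_2^T/2+4e_2e_2^T/\tau$. Hence $\bar d_2=e_1$, and $(\sqrt\tau\,\bar d_1,\,2e_2/\sqrt\tau)$ is spare at time 2.

Take $\tau=\zeta_0/\zeta$. Embed the model with scale $N^{-1/2}$, using first the block and then the given pair $(z,u)$. We have $\|E\|=O(\zeta)$, so the new pair has size $\zeta\sqrt\tau=\sqrt{\zeta\zeta_0}$. The gradients are $N^{-1/2}(\hat u\pm u)$, and (4.3) gives (R3).

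The inner step has $a_i=\tau/N\le\sqrt N$ and length $O(\tau\zeta/\sqrt N)=O(N/S)$. This is (R2). That step is exact and has $\|y_i\|^2=O(1/N)=O(a_i)$, which gives (R1). $\square$

A Wolfe step may end where the slope is large and positive. The next round uses such a step to go beyond the size $\zeta_0$.

**Lemma 4.5** *Let $S^3\le\zeta\le\zeta_0^3/S^6$. For large $J$, a regular round whose steps satisfy the second inequality in (2.3) can turn two pairs of size $\zeta$ into one pair of size $S\zeta$.*

**Proof** Let $\tau=\min\{1,\zeta_0/\zeta\}$. The hypothesis gives
$$S^6\le\tau^3\zeta^2. \tag{4.11}$$

*The model.* We work in $\mathbb R^4$ and omit the bars for now. All estimates are uniform in $\tau\in(0,1]$. Take $a_1=a_2=\tau$, $a_3=3$ and
$$g_1=e_1+e_3,\qquad g_2=g_1+\tau^{-1}(S^3e_4-2S^2e_3),\qquad g_3=e_1-e_3.$$
Then $d_1=g_1/2$, $b_1=S^2$, and
$$B_2=\tfrac12g_3g_3^T+e_2e_2^T+e_4e_4^T+y_1y_1^T/S^2.$$
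Direct multiplication verifies that
$$\gamma_2=2+S^2+(S^2-\tau)^2/S^2,\qquad\gamma_2d_2=(\gamma_2-S^2+\tau)d_1+g_3+Se_4.$$
In particular,
$$\gamma_2=2S^2+O(1),\qquad d_2=\tfrac12d_1+O(1/S),\qquad g_3^Td_2=2/\gamma_2.$$
So $b_2=\tau(1-2/\gamma_2)>0$.

Since $y_1^Te_1=y_2^Te_1=0$, we have $B_3e_1=g_3/2-g_2/\gamma_2$. Together with $B_3s_2=y_2$, this gives $B_3(e_1+\tau d_2/\gamma_2)=(1/2-1/\gamma_2)g_3$. Therefore
$$d_3=\frac{e_1+\tau d_2/\gamma_2}{1+2\tau/\gamma_2^2},\qquad\frac1{\gamma_3}=\frac{1/2-1/\gamma_2}{1+2\tau/\gamma_2^2}.$$

Put $w=e_1+e_2$ and $\beta=1/2-1/\gamma_2-1/\gamma_3=o(1)$. Define the last gradient by
$$(1+\beta)g_4=(B_3-g_3g_3^T/\gamma_3)w=e_2+y_2/\gamma_2+\beta g_3.$$
Then $g_4^Td_3=0$ and $g_4^Tw=g_3^Tw=1$. Hence $b_3=3$ and $B_4w=(1+\beta)g_4$. Thus $d_4=w$ and $\gamma_4=1/(1+\beta)$.

These formulas give the following values of $-g_i^Ts_k$.

| | $k=1$ | $k=2$ | $k=3$ |
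|---|---|---|---|
| $i=1$ | $\tau$ | $\tau/2+o(\tau)$ | $3+o(1)$ |
| $i=2$ | $\tau-S^2$ | $\tau$ | $3+o(1)$ |
| $i=3$ | $0$ | $o(\tau)$ | $3$ |
| $i=4$ | $1/2+o(1)$ | $o(1)$ | $0$ |

Summing along the rows verifies the first two inequalities of (4.1) for all six pairs of indices. The entries just below the diagonal verify the second inequality of (2.3).

By Lemma 2.1,
$$P_4=S^2d_1d_1^T-\gamma_2(d_2-d_1)(d_2-d_1)^T+O(1)=\tfrac12S^2d_1d_1^T+O(S).$$
So $\pi=e_3^TP_4e_3$ equals $S^2/8+O(S)$. Since $e_3^Td_4=0$, we have $P_4e_3=H_4e_3$. It follows that
$$(\bar z,\bar u)=\pi^{-1/2}(P_4e_3,\ e_3)$$
is spare at time 4, and $\|\bar z\|=O(S)$.

*The embedding.* We restore the bars. Take a fresh vector $e$. Use as the first two pairs $2^{-1/2}(\hat z\pm e,\ \hat u\pm e)$, and as the last two the given pairs. Take the scale $\sqrt{2/N}$. Then $\|E\|=O(\zeta)$ and $\|Ee_1\|=O(1)$. The pair $(E\bar z,U\bar u)$ has size $S\zeta$.

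For $i,j\le3$, (4.11) gives
$$\|U(\bar g_i-\bar g_j)\|^2=O\big(S^6/(\tau\zeta)^2\big)=O(\tau).$$
Moreover, $(1+\beta)(\bar g_4-\bar g_3)=e_2-e_1+e_3+\bar y_2/\bar\gamma_2$ and $U(e_2-e_1)=-\sqrt2\,e$. So $\|U(\bar g_4-\bar g_i)\|=O(1)$ for $i\le3$. Since $\bar a_1=\bar a_2=\tau$ and $\bar a_3=3$, this proves the third inequality of (4.1), and hence (R1).

The same estimates give $U\bar g_i=\hat u/\sqrt2+O(1)$ for all $i$. Together with $\bar d_4=w$, this proves (R3).

Finally, $\bar s_1$ and $\bar s_2$ are $O(\tau)$, and $\bar s_3=-3e_1+O(\tau)$. The inner steps therefore have $a_i=O(1/N)$ and length $O((1+\tau\zeta)/\sqrt N)=O(N/S)$. This proves (R2). $\square$

### 4.4 Proof of Theorem 4.1

*The regular rounds.* Suppose $\alpha_*=5$. Starting from a fresh pair, $r$ applications of Lemma 4.4 give the size $\zeta_0^{1-2^{-r}}$. This is at least $N^{3/2}/S^2$ once $2^{-r}\le2\eta/3$.

Suppose $\alpha_*=11$. Lemma 4.4 turns fresh pairs into pairs of size $\sqrt{\zeta_0}\ge S^3$. Combine these by Lemma 4.5 along a binary tree, stopping when the size exceeds $\zeta_0^3/S^6=N^{9/2}/S^9$. Each level multiplies the size by $S=N^\eta$, so at most $5/\eta$ levels are needed.

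In both cases the number of rounds is bounded in terms of $\eta$. We choose $Q$ larger than this bound. We obtain a spare pair $(z,u)$ whose size satisfies
$$\zeta\ge N,\qquad\zeta\ge N^{\alpha_*/2-1}/S^9. \tag{4.12}$$

*The last round.* Embed the model (4.10) with scale $1$ and $\tau=N/(S\zeta)$, using an unused block and the pair $(z,u)$. The two gradients are $\hat u\pm u$, and $\|E\|=O(\zeta)$. Let $k$ be the index of the inner step. This step is exact, and
$$a_k=b_k=\tau\le1,\qquad\|s_k\|=O(N/S),\qquad\|y_k\|^2=O(\zeta^{-2})=O(\tau).$$
So (R1) and (R2) hold. Furthermore, $g_k^T\hat z=1$ and $u^Ts_k=-\tau/2$. Hence
$$\|g_k\|^{-1}=O(S/\sqrt N),\qquad m_k\le\frac{4\|u\|^2}\tau=O\Big(\frac S{N\zeta}\Big)=O\big(S^{10}N^{-\alpha_*/2}\big). \tag{4.13}$$
By (4.4), (4.9) and (R2), all points of the run have norm $O(NS)$.

*Compatibility.* It remains to consider $i<j$ where $j$ belongs to a round and $i$ precedes that round. At least one entering step lies between them, so $A_{ij}\ge N$. All gradients are $O(\sqrt N)$, which proves the third inequality of (4.1).

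For the first inequality, note that $i$ is not in the last round, so $\|g_i\|=O(1)$. By (R2), the inner steps contribute $o(N)$ to both $A_{ij}$ and $g_i^T(x_i-x_j)$. If $i\le k_0$, every other step $l\ge i$ has $g_i^Td_l\ge1$, by (4.4), (4.5) and (4.9). If $i$ belongs to a round with block $(\hat z,\hat u)$, then (4.9) shows that every later entering direction has $\hat u^TD=\sqrt N$. So (R3) gives $g_i^TD=1+O(S/\sqrt N)$. In either case,
$$g_i^T(x_i-x_j)\ge(1-o(1))A_{ij}.$$

For the second inequality, let $j'$ be the first index of the round containing $j$, and let $(\hat z,\hat u)$ be the block of that round. This block was spare until the round began, so $\hat u^Tx_l=0$ for $k_0\le l\le j'$. By (4.5), $\hat u^T(x_i-x_{j'})=O(\sqrt N)$. The vector $g_j$ differs by $O(N^{-1/2})$ from $N^{-1/2}\hat u$ or from $\hat u$. Therefore
$$g_j^T(x_i-x_{j'})=O(\sqrt N)+O(\sqrt N\,S)=o(N).$$
By (R1) and (R2), $g_j^T(x_{j'}-x_j)\le A_{j'j}/3=o(N)$. Thus, for large $J$, all indices are pairwise compatible with a constant $M$ independent of $J$.

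*The function.* Lemma 4.1 gives a convex function $F_0$ with $3M$-Lipschitz gradient that interpolates the run with the values (4.2). Let $\varrho=\max\{1,\max_i\|x_i\|\}=O(NS)$, and put
$$F(x)=F_0(x)+\tfrac12\big(\max\{0,\|x\|-\varrho\}\big)^2.$$
This function is convex, has the same interpolation data, and its gradient has Lipschitz constant $L=3M+1$. Since $F_0(x)\ge g_0^Tx\ge-\|x\|$, we have $F(x)>0=F(x_0)$ whenever $\|x\|\ge4\varrho$.

By (4.2) and $\sigma_1\le1/2$, every step satisfies the first inequality of (2.3). The second holds for the exact steps and for those of Lemma 4.5. When $\alpha_*=5$, all steps are exact.

Finally, let $f(x)=F(8\varrho x)/(8\varrho)^2$. Its level set has diameter at most 1. The rescaling preserves $L$, $B_k$, $m_k$ and the line search conditions, and divides the gradients by $8\varrho$. For the rescaled run, (4.13) gives
$$\frac{m_k}{\|g_k\|^\alpha}=O\big(N^{(\alpha-\alpha_*)/2}S^{10+2\alpha}\big)=O\big(N^{(\alpha-\alpha_*)/2+32\eta}\big).$$
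The exponent is negative by the choice of $\eta$. So the ratio is smaller than any given $\epsilon$ when $J$ is large. $\square$

## 5 Conclusion

On convex problems with a Lipschitz gradient and a bounded level set, the ordinary BFGS method passes the test of Li and Fukushima at every iteration, provided that $\epsilon$ is small enough. The exponent needed is 5 for strong Wolfe steps and 11 for Wolfe steps. With these parameters the cautious method keeps its nonconvex convergence guarantee and coincides with BFGS on every problem satisfying Assumption A with the given constants. For $\sigma_1\le1/2$, no smaller exponent has this property uniformly in the dimension.

The examples have three restrictions. Their dimension grows as $\epsilon\to0$, their Lipschitz constant depends on $\alpha$, and their stepsizes satisfy the Wolfe conditions without giving priority to $\lambda_k=1$. We have not determined the best exponents in a fixed dimension or for a particular line search routine. Nor do we know whether the powers 7 and 16 in the condition number bounds are optimal.
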